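# Distributed Online Learning Without Secrets: Regrets and the Limits of Intrinsic Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning is often called intrinsically private, because the network mixes the learners' data before anyone sees it. We study how far this is true for deterministic algorithms, which have no noise, keys or hidden routes. We ask for a strong guarantee: on every input, the view of a coalition must be unchanged when losses are permuted within large crowds of learners. For fixed $c$, on every $(c+1)$-connected network of $m$ learners with degree and diameter $m^{o(1)}$, we obtain crowds of size $m^{1-o(1)}$ against $c$ colluders with regret $m^{1+o(1)}\sqrt T$. Both exponents match those of a trusted aggregator. Conversely, every deterministic algorithm with crowd size $k\ge 64c$ has regret $\Omega(\sqrt{2^c kmT})$ for large $T$. On the complete graph, the two optimal exponents are therefore attainable together if and only if $c=o(\log m)$. For one curious learner, we determine the optimal crowd size on every connected graph up to a constant factor.

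## 1 Introduction

In distributed online learning, $m$ learners receive private streams of losses and exchange messages over a network. Each tries to predict as well as the best fixed parameter for all the streams together. Yan, Sundaram, Vishwanathan and Qi [1] proposed that such a system can be private *intrinsically*, without noise or cryptography, because each subgradient is mixed with those of other learners.

Their guarantee is that a curious learner cannot solve for the subgradients exactly. This leaves room for accurate estimates, and later attacks recover private data from decentralized algorithms [2, 3, 4]. The stronger guarantees known to us rely on secret randomness or on assumptions about the distribution of the data.

This paper shows that a strong guarantee is possible with neither. We require that a coalition's whole view be unchanged when the other learners' losses are permuted within groups that we call crowds. If crowds have size $k$ and the data are i.i.d. from any distribution, the coalition can explain at most a $1/k$ fraction of the variance of any additive statistic of one learner's stream.

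Two questions arise. The first is what large crowds cost in regret. The second is which networks allow them at all. Our contributions are as follows.

- **Large crowds can be almost free.** On sufficiently connected networks of small degree and diameter, a linear algorithm attains the optimal exponents of $m$ for crowd size and regret simultaneously (Theorem 2).
- **Collusion has an exponential price.** For all deterministic algorithms, linear or not, each additional colluder doubles a lower bound on the squared regret (Theorem 3). On the complete graph this gives a sharp threshold at $c=o(\log m)$.
- **For one curious learner, every network is characterized.** The optimal crowd size is determined, within a factor of 100, by the toughness of the graph and the smallest piece that one vertex can cut off (Theorem 4).
- **Averaging alone is not enough.** With a constant step size, the algorithm of [1] needs regret $\Omega(m\sqrt{kT})$ to reach crowd size $k$, even with arbitrary time-varying weights (Theorem 6).

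## 2 Preliminaries

**Notation.** The network is a connected undirected graph $G$ on $V=\{1,\dots,m\}$, with $m\ge2$ and diameter $D$. We write $\omega(G-X)$ for the number of components left after deleting $X\subseteq V$. A subtree is identified with its vertex set when convenient.

**Deterministic Online Learning.** The parameter set $\Omega\subset\mathbb R^n$ is compact and convex, with diameter at most $F$. Losses are convex, with subgradients of norm at most $L$. In round $t\le T$, learner $i$ plays $w_t^i\in\Omega$, receives the loss $f_t^i$, and sends a possibly empty message to each neighbor. A message is seen only by its two endpoints and arrives at the end of the round.

An algorithm is *deterministic* if every play and message is a fixed, publicly known function of the learner's own losses and received messages so far. These functions may depend on $G$ and $T$. The regret $R$ is the supremum, over inputs and learners $j$, of
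$$\sum_{t=1}^T\sum_{i=1}^m f_t^i(w_t^j)-\min_{w\in\Omega}\sum_{t=1}^T\sum_{i=1}^m f_t^i(w).$$
All our lower bounds hold for the *scalar problem*, where $\Omega=[-1,1]$ and $f_t^i(w)=a_t^iw$ with $|a_t^i|\le1$. They allow messages of any size.

**Crowds.** A *slot* is a pair $(i,t)$, and $i$ is its *owner*. A *coalition* is a nonempty set $S$ of learners who follow the algorithm and pool their information. Its *view* consists of its own losses and all messages it receives.

**Definition 1.** A *crowd partition* for $S$ is a partition of the slots not owned by $S$ such that, on every input, permuting the losses within the parts leaves the view of $S$ unchanged. The parts are called *crowds*. The *share* $\mathrm{sh}_S(i,t)$ is the fraction of the crowd of $(i,t)$ that is owned by $i$.

Let $1\le c<m$. An algorithm is *$k$-crowded against $c$ colluders* if crowd partitions can be chosen so that the *exposures*
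$$\xi(i,t)=\max_{|S|\le c,\ i\notin S}\mathrm{sh}_S(i,t)$$
satisfy $\frac1T\sum_t\xi(i,t)\le 1/k$ for every learner $i$. We call $k$ the crowd size.

The coalition in the maximum may differ from slot to slot. Some averaging over time is unavoidable, since the first informative message depends only on its sender's data.

Suppose that $Y$ is a union of crowds for $S$ and that $Z\subseteq Y$ has a single owner. By Cauchy–Schwarz,
$$\sum_{x\in Z}\mathrm{sh}_S(x)\ \ge\sum_{\text{crowds }C\subseteq Y}\frac{|Z\cap C|^2}{|C|}\ \ge\ \frac{|Z|^2}{|Y|}.\tag{1}$$
In particular $k\le m-c$. A trusted aggregator that announces only network-wide sums attains this value. Appendix B derives the variance guarantee stated in the introduction.

## 3 Online Learning by Linear Summation

Time is divided into blocks of $B$ rounds, and in upper bounds we assume that $B$ divides $T$. A *summation scheme* is a protocol of at most $B$ rounds that gives every learner the sum of the $mB$ subgradients of one block. Each of its messages is a list of fixed linear combinations of these subgradients. The scheme may change from block to block according to a public schedule.

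**Algorithm 1.** Fix common starting points $z_1,z_2\in\Omega$ and a common rule for choosing subgradients. For $b=1,2,\dots$:

1. Throughout block $b$, every learner plays $z_b$ and records the subgradients of its losses at $z_b$.
2. During block $b+1$, the learners run a summation scheme to obtain the sum $g_b$ of those subgradients.
3. Every learner sets $z_{b+2}$ to the projection of $z_b-\eta_bg_b$ onto $\Omega$.

The privacy of this algorithm can be read off from the coefficients of the scheme.

**Lemma 1.** Call two slots of the same block, not owned by $S$, equivalent if they have the same coefficient in every vector that $S$ receives. The equivalence classes form a crowd partition for $S$.

*Proof.* Permute the losses within classes. If $z_b$ is unchanged, then the subgradients of block $b$ are permuted in the same way. Hence $g_b$, $z_{b+2}$ and the vectors that $S$ receives about block $b$ are unchanged. Induct on $b$. ∎

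### 3.1 Regret Bounds

The following bounds are standard consequences of [6, 7, 8]. They reduce the regret question to the choice of $B$.

**Theorem 1.** With suitable step sizes, Algorithm 1 has $R\le 3FLm\sqrt{BT}$. For $\lambda$-strongly convex losses it has $R\le \frac{L^2mB}{\lambda}(1+\ln T)$. Conversely, for $T\ge D$, every deterministic algorithm for the scalar problem has $R\ge\frac16m\sqrt{DT}$, whether or not it is private.

## 4 Crowds and the Topology of the Network

Two small examples show where crowds can come from. Suppose that subgradients are added up along a tree, and that a curious learner has two leaves $u$ and $v$ as children.

(a) If the leaves send their own sums $x_u$ and $x_v$, both are fully exposed.

(b) Suppose that two large groups have computed their totals $Y_1$ and $Y_2$ out of the curious learner's sight. If the leaves send $x_u+Y_1$ and $x_v+Y_2$, then $u$ joins the crowd of the first group and $v$ joins that of the second.

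There are $m$ learners to hide, but only $m/k$ disjoint groups of size $k$. Each group must therefore be lent to many learners at once, and the surplus copies must be subtracted again. The members of the groups must also be hidden themselves.

### 4.1 Large Crowds at Almost No Cost

We need trees that avoid a coalition while reaching a few prescribed learners.

**Definition 2.** A *$(\Delta,h)$-tree* is a rooted subtree of $G$ with height at most $h$ and at most $\Delta$ children per vertex. The graph is *$(\Delta,h,q)$-evasive against $c$* if it has a spanning $(\Delta,h)$-tree and a random $(\Delta,h)$-tree $K$ such that
$$\Pr\big[K\cap S=\emptyset,\ U\subseteq K,\ |K|\ge m/8\big]\ge q$$
for all disjoint $S,U\subseteq V$ with $|S|\le c$ and $|U|\le c+1$.

**Theorem 2.** Let $G$ be $(\Delta,h,q)$-evasive against $c$, and put
$$r=\big\lceil (2\Delta)^c(c+1)q^{-1}\ln m\big\rceil,\qquad k=m\exp\big(-10\sqrt{\ln m\,\ln r}\big).$$
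There is a block length $B=O(h\sqrt{\log m})$ such that, for $T\ge mB$, some public schedule of summation schemes makes Algorithm 1 $k$-crowded against $c$ colluders. Each link carries at most $m/k$ vectors per block.

The proof shows that $r$ group totals suffice to imitate every learner in front of every coalition. It then hides the members of each group recursively. Randomness is used only to prove that a good schedule exists. The schedule itself is fixed and known to the coalition.

Every $(c+1)$-connected graph with $c\le m/2$ is evasive, with parameters controlled by its degree and diameter (Lemma 6). This gives our main positive result.

**Corollary 1.** Fix $c$. On $(c+1)$-connected graphs with maximum degree and diameter $m^{o(1)}$, Algorithm 1 can be made $m^{1-o(1)}$-crowded against $c$ colluders, with $B=m^{o(1)}$ and any $T\ge mB$. Its regret is at most $FL\,m^{1+o(1)}\sqrt T$, and at most $(L^2/\lambda)\,m^{1+o(1)}\log T$ for strongly convex losses.

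### 4.2 The Price of Collusion

The parameter $r$ grows exponentially in $c$. Some exponential dependence is unavoidable on every network.

**Theorem 3.** If a deterministic algorithm for the scalar problem is $k$-crowded against $c$ colluders and $k\ge64c$, then
$$R\ \ge\ \tfrac1{128}\min\big\{mT,\ \sqrt{2^c\,k\,m\,T}\big\}.$$

To see why, take a set of slots that a coalition cannot tell apart, and find the first message that depends on more than half of them. Recruiting its sender splits the set into pieces of at most half the size. Crowds can survive many such splits only if they initially span many rounds, and that delay causes regret.

**Corollary 2.** On the complete graph, let $c=c(m)$. There are deterministic algorithms for the scalar problem with crowd size $m^{1-o(1)}$ and regret $m^{1+o(1)}\sqrt T$, for arbitrarily long horizons, if and only if $c=o(\log m)$.

*Proof.* If $c=o(\log m)$, apply Theorem 2 with Lemma 6(b), which gives $\ln r=O(c+\log\log m)$. For the converse, apply Theorem 3 with $\min\{c,\lfloor\log_2m\rfloor\}$ colluders and $T\ge m$. ∎

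### 4.3 Arbitrary Networks

We now allow any block length and ask for the largest crowds that a given network supports. Define
$$\sigma(G)=\max_{\emptyset\ne X\subsetneq V}\frac{\omega(G-X)}{|X|},\qquad \Gamma(G)=\min\Big\{\frac m{\sigma(G)},\ \beta(G)\Big\},$$
where $\beta(G)$ is the smallest size of a component of $G-v$, over all vertices $v$. The number $\sigma(G)$ is the larger of 1 and the reciprocal of the toughness of $G$. For a 2-connected graph, $\beta(G)=m-1$.

**Theorem 4.** Let $G$ be any connected graph, and let $c=1$.

1. For some $B$ depending only on $G$, Algorithm 1 can be made $\Gamma(G)/100$-crowded.
2. Every $k$-crowded deterministic algorithm for the scalar problem with $R<T$ satisfies $k\le\Gamma(G)\,(1-R/T)^{-2}$.

Thus $\Theta(\Gamma(G))$ is the optimal crowd size among all deterministic algorithms with sublinear regret. Connectivity alone does not determine it. The cycle and $K_{2,m-2}$ are both 2-connected, but their optimal crowd sizes are $\Theta(m)$ and $\Theta(1)$.

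Part 1 rests on a general derandomization of random routing. For an irreducible Markov chain $P$ that moves along edges of $G$, let
$$\mathrm{hit}_c(P)=\min_{S,w}\ \sum_{u\notin S}\Pr\nolimits_u[\text{the chain visits }w\text{ before }S].$$
The minimum is over coalitions with $|S|\le c$ and vertices $w\notin S$ with $P(w,S)>0$. A visit at time zero counts.

**Theorem 5.** For every $k<\mathrm{hit}_c(P)$, some block length and summation scheme make Algorithm 1 $k$-crowded against $c$ colluders.

The position of a slot within its block plays the role of a private random tape. To deduce Theorem 4, we construct a chain that, from a uniform start, first enters each vertex through each of its incoming arcs with substantial probability.

The block lengths in Theorems 4 and 5 are in general enormous. These theorems describe what is possible as $T\to\infty$, whereas Theorem 2 gives short blocks.

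### 4.4 Averaging Alone

For the scalar problem, the algorithm of [1] sets $w_{t+1}^i$ to the projection of $\sum_j(A_t)_{ji}w_t^j-\eta a_t^i$ onto $[-1,1]$. Learner $j$ sends $w_t^j$ to $i\ne j$ exactly when $(A_t)_{ji}>0$. We take $w_1^i=0$ and a constant step size $\eta>0$, and we allow any public sequence of doubly stochastic matrices $A_t$.

**Theorem 6.** If this algorithm is $k$-crowded against one curious learner, then $R\ge\frac1{128}\min\{mT,\ m\sqrt{kT}\}$. If $A_t$ is a fixed irreducible aperiodic matrix and $T\ge2$, then $k\le T/(T-1)$.

At the crowd size of Corollary 1, averaging therefore pays an extra factor $m^{1/2-o(1)}$ in regret. This statement concerns Definition 1, and not the weaker non-invertibility property studied in [1].

## 5 Related Works

The closest work is [1], which posed the question of intrinsic privacy and related exact reconstruction to connectivity for one algorithm. Dekker, Erkin and Conti [5] prevent exact reconstruction through large girth, assuming secure summation over neighborhoods. They list necessary and sufficient conditions, and stronger privacy notions, as directions for further work in their model. Without privacy, nearly optimal regret in terms of the spectral gap is due to Wan et al. [9].

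With secret randomness, one can add noise [10] or use masks that cancel in the sum [11, 12]. Masks reveal only the sum on every $(c+1)$-connected graph [12], so our impossibility results are specific to algorithms without secrets. Kushilevitz and Mansour [13] showed that a few masks can be reused by many parties, and Jakoby et al. [14] related the amount of randomness to the topology. Theorem 2 borrows the idea of reuse. Its masks, however, are sums of arbitrary data, so they must imitate a learner exactly and must themselves be protected.

Hiding in a group is the idea behind $k$-anonymity [15]. Noiseless privacy [16] also uses other people's data as protection, under distributional assumptions. Anonymity through secret random routes appears in Crowds [17], in Dandelion [18], and in the analysis of gossip on expanders by Guerraoui et al. [19]. Theorem 5 removes the secrecy from such routes, and the converse in Theorem 4 adapts the first-spy argument of that literature.

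Our chain uses maximum-entropy tree weights, as in [20], and the known link between first-entry edges and random trees [21, 22]. The splitting argument in Theorem 3 resembles the halving algorithm [23].

## 6 Examples

Theorems 1 and 2 and Lemma 6 give crowd size $m^{1-o(1)}$ on the following networks, which are the families discussed in [1]. We take $F,L=O(1)$.

| Network | Colluders | Regret |
|---|---|---|
| Square grid | $c=1$ | $O(m^{5/4}\sqrt T\log^{1/4}m)$ |
| Bounded-degree expander | $c$ below the connectivity | $O(m\sqrt T\log^{3/4}m)$ |
| Hypercube | $c=o(\log m/\log\log m)$ | $m\sqrt T\,\mathrm{polylog}\,m$ |
| Clique | $c=o(\log m)$ | $O(m\sqrt T\log^{3/4}m)$ |

Each regret bound is within a polylogarithmic factor of the non-private lower bound in Theorem 1.

For simple random walk on the clique, $\mathrm{hit}_c(P)=m/(c+1)$. Theorem 5 thus gives large crowds even against polynomially many colluders. Theorem 3 shows that the coefficient of $\sqrt T$ in the regret must then be exponential in $c$.

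## 7 Discussion

Our guarantee is not differential privacy. A coalition that knows all other losses in a crowd may recover the remaining subgradient, as it could from an exact trusted sum. We also assume private links and colluders who follow the protocol.

Three questions remain open. We do not know whether the factor $m^{o(1)}$ lost in crowd size can be made polylogarithmic for bounded-degree expanders. We do not know whether Theorem 4 holds with polynomial block length. Finally, we have not determined the optimal crowd size on every graph when $c\ge2$.

## Appendix A: Proofs of the Regret Bounds

### A.1 Lemmas

These lemmas concern an arbitrary deterministic algorithm for the scalar problem. A message *depends* on a slot $x$ if it takes different values on two inputs that differ only at $x$.

**Lemma 2.**

(a) If a message depends on $x$, then either its sender owns $x$, or its sender received a message depending on $x$ in an earlier round.

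(b) If $x$ and $y$ lie in one crowd for $S$, then a message sent or received by a member of $S$ depends on $x$ if and only if it depends on $y$.

*Proof.* Part (a) holds because a message is a function of its sender's losses and earlier received messages. For (b), the message is a function of the view. Take two inputs that witness dependence on $x$, and swap $x$ and $y$ in both. The views are unchanged, so the new inputs witness dependence on $y$. ∎

Call a slot $(i,t)$ *$\tau$-late for $j$* if $i\ne j$ and no message received by $j$ before round $t+\tau-1$ depends on it. By Lemma 2(a), a slot whose owner is at distance at least $\tau\ge1$ from $j$ is $\tau$-late.

**Lemma 3.** Let $1\le\tau\le T$ be an integer. If at least $\alpha mT$ slots are $\tau$-late for some $j$, then $R\ge\frac\alpha2m\sqrt{\tau T}$. In particular, $R\ge\frac14m\sqrt T$ always.

*Proof.* Split time into $W\le2T/\tau$ windows of length at most $\tau$. Let window $b$ contain $n_b$ late slots. Give all of them the loss $\varepsilon_bw$, where the $\varepsilon_b$ are independent uniform signs, and give every other slot the loss 0.

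The plays of $j$ in window $b$ do not depend on $\varepsilon_b$, so its expected total loss is 0. By Khintchine's inequality and Cauchy–Schwarz,
$$R\ge\mathbb E\Big|\sum_bn_b\varepsilon_b\Big|\ge\Big(\tfrac12\sum_bn_b^2\Big)^{1/2}\ge\frac{\alpha mT}{\sqrt{2W}}\ge\frac\alpha2m\sqrt{\tau T}.$$
The last claim is the case $\tau=1$, $\alpha=1/2$. ∎

The *pattern* of a slot at $S$ is the set of messages, sent or received by members of $S$, that depend on it. An *$S$-cell* is a maximal set of slots not owned by $S$ that have the same nonempty pattern. By Lemma 2(b), cells are unions of crowds.

**Lemma 4.** For every $S$-cell $Y$ there is a learner $v\notin S$ such that the slots of $Y$ not owned by $v$ split into $(S\cup\{v\})$-cells of size at most $|Y|/2$.

*Proof.* Some message depends on every slot of $Y$. Let $e$ be an earliest message that depends on more than half of them, and let $v$ be its sender.

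If $v\in S$, then by Lemma 2(a) it earlier received a message that depends on one slot of $Y$, and hence on all of them. This contradicts the choice of $e$, so $v\notin S$.

Consider an $(S\cup\{v\})$-cell inside $Y$. If its pattern omits $e$, it has fewer than $|Y|/2$ slots. If its pattern contains $e$, then it also contains an earlier message received by $v$. That message depends on at most $|Y|/2$ slots of $Y$. ∎

### A.2 Proof of Theorem 1

Projected online gradient descent over $N$ steps, with subgradient norms at most $L'$, has regret at most $\frac32FL'\sqrt N$ when the $s$-th step size is $F/(L'\sqrt s)$ [6]. For $\lambda'$-strongly convex losses and step sizes $1/(\lambda's)$, its regret is at most $\frac{L'^2}{2\lambda'}(1+\ln N)$ [7].

The odd and even blocks of Algorithm 1 are two such runs, with $L'=mBL$, $\lambda'=mB\lambda$ and $N\le T/B$. Adding their regrets gives the upper bounds.

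For the lower bound, take two learners at distance $D$. For one of them, at least half of all learners are at distance at least $\lceil D/2\rceil$. Apply Lemma 3 with $\tau=\lceil D/2\rceil$ and $\alpha=1/2$. ∎

### A.3 Proof of Theorem 3

Fix a learner $j$. We claim that if at most $mT/4$ slots are $\tau$-late for $j$, then
$$\tau\ge 2^ck/(64m).\tag{2}$$

Start with the $\{j\}$-cells and apply Lemma 4 recursively for $c-1$ levels. When a cell $Y$ is split, discard the $n_Y$ slots of $Y$ that the recruited learner owns.

The total exposure is at most $mT/k$, so (1) gives $\sum_Yn_Y^2/|Y|\le mT/k$. The cells of each level are disjoint, so $\sum_Y|Y|\le cmT$. By Cauchy–Schwarz, at most $mT\sqrt{c/k}\le mT/8$ slots are discarded.

Call an initial cell large if it has more than $8m\tau$ slots. There are at most $T/(8\tau)$ large cells. All slots of one cell first affect a message received by $j$ in the same round, so at most $m\tau$ of them are not $\tau$-late. Large cells therefore contain at most $mT/8$ slots that are not late.

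Since $m\ge k\ge64$, learner $j$ owns at most $mT/64$ slots. Hence at least $mT/4$ slots lie in initial cells of size at most $8m\tau$ and are never discarded. Each ends in a cell of size at most $8m\tau/2^{c-1}$, for a coalition of size $c$, so its exposure is at least $2^c/(16m\tau)$. Comparing with the total exposure proves (2).

Let $\tau^*=2^ck/(128m)$. If $\tau^*<1$, the theorem follows from $R\ge\frac14m\sqrt T$. Otherwise take $\tau=\min\{T,\lfloor\tau^*\rfloor\}$. Then (2) fails, so Lemma 3 gives $R\ge\frac18m\sqrt{\tau T}$. Since $\tau\ge\frac12\min\{T,\tau^*\}$, the theorem follows. ∎

### A.4 Proof of Theorem 6

Link slot $(i,t)$ to slot $(j,t+1)$ when $(A_{t+1})_{ij}=1$. By double stochasticity, the links partition the slots into paths, which we call *runs*.

On sufficiently small inputs the projection is inactive. The coefficient of $a_{t'}^{i'}$ in $w_{t+1}^i$ is then $-\eta(A_{t'+1}\cdots A_t)_{i'i}$ for $t'\le t$. Multiplication by a doubly stochastic matrix never increases the largest entry of a row vector. So this coefficient equals $-\eta$ exactly when $(i',t')$ equals or precedes $(i,t)$ in its run.

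Call $(i,t)$ *sent* if $i$ sends a nonempty message after round $t$. Let $s+1$ be the first such round. Then $(i,t),\dots,(i,s)$ are consecutive in one run, and the message is $w_{s+1}^i$. For its receiver, every slot in the crowd of $(i,t)$ must have coefficient $-\eta$ in this message. If $(i,t)$ has position $p$ in its run, at most $p-1$ of these slots have other owners. Thus $\xi(i,t)\ge1/p$.

A fixed irreducible aperiodic matrix is not a permutation matrix, so some column $i$ has no entry 1. All slots of $i$ have position 1, and all but the last are sent. This gives $k\le T/(T-1)$.

For the regret bound, the case $k<8$ follows from $R\ge\frac14m\sqrt T$. Otherwise let $\tau=\min\{T,\lfloor k/8\rfloor\}$. At most $\tau mT/k\le mT/8$ sent slots have position at most $\tau$. There are two cases.

- At least $mT/8$ slots are not sent. Each of them is $\tau$-late for $m-1$ learners.
- Otherwise at most $mT/4$ slots occupy the first $\tau$ positions of runs, and equally many occupy the last $\tau$ positions. Each of the at least $3mT/4$ slots outside the last $\tau$ positions affects only one learner's state in each of the next $\tau$ rounds. It is therefore $\tau$-late for at least $m-\tau\ge m/2$ learners.

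In both cases, at least $mT/16$ slots are $\tau$-late for some learner. Lemma 3 and $\tau\ge\min\{T,k/16\}$ finish the proof. ∎

## Appendix B: Reconstruction Bound

**Proposition 1.** Let an algorithm be $k$-crowded against $c$ colluders, and let the losses be i.i.d. over all slots. Let $\psi$ be any real statistic of a loss with finite variance, and put $Z=\sum_t\psi(f_t^i)$. For every coalition $S\not\ni i$ with $|S|\le c$,
$$\operatorname{Var}\big(\mathbb E[Z\mid\text{view of }S]\big)\le\operatorname{Var}(Z)/k.$$

*Proof.* Let $i$ own $n_C$ slots of crowd $C$. Averaging $Z$ over all permutations within crowds gives
$$\bar Z=\sum_C\frac{n_C}{|C|}\sum_{x\in C}\psi(f_x).$$
These permutations preserve both the input distribution and the view, so $Z$ and $\bar Z$ have the same conditional expectation. Its variance is at most
$$\operatorname{Var}(\bar Z)=\operatorname{Var}(\psi)\sum_C\frac{n_C^2}{|C|}=\operatorname{Var}(\psi)\sum_t\mathrm{sh}_S(i,t)\le\frac{\operatorname{Var}(Z)}k.\qquad∎$$

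## Appendix C: Proofs of the Privacy Results

### C.1 Proof of Theorem 2 and Corollary 1

For a rooted tree $\mathcal T$, let $\mathcal T_v$ consist of $v$ and its descendants.

**Lemma 5.** Under the hypothesis of Theorem 2, let $\mathcal T$ be any $(\Delta,h)$-tree. There are $(\Delta,h)$-trees $K_1,\dots,K_r$, each with at least $m/8$ vertices, and integer weights $a_j$ supported on $K_j\cap\mathcal T$ with total 1, having the following property. For every coalition $S$ with $|S|\le c$ and every $u\in\mathcal T\setminus S$, some $j$ satisfies $K_j\cap S=\emptyset$ and
$$\sum_{w\in\mathcal T_v}a_j(w)=\mathbf 1[u\in\mathcal T_v]\quad\text{for every }v\in\mathcal T\text{ whose parent is in }S.\tag{3}$$

*Proof.* Draw $K$ as in Definition 2. Call $v\in\mathcal T$ *live* if $\mathcal T_v$ meets $K$. If the root is not live, the sample fails. Otherwise define $\phi:\mathcal T\to\{0,1\}$ from the top down, using independent choices:

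- The root gets 1, and every vertex that is not live gets 0.
- If $v\in K$, each live child of $v$ gets a fair random bit.
- If $v\notin K$ is live, one uniformly chosen live child gets $\phi(v)$ and the other children get 0.

Let $a(v)$ be $\phi(v)$ minus the sum of $\phi$ over the children of $v$. Then $a$ vanishes outside $K$, and its sum over $\mathcal T_v$ is $\phi(v)$. In particular, its total is 1.

Fix $S$ and $u$. Let $U$ consist of $u$ and those parents of vertices of $S\cap\mathcal T$ that lie outside $S$. Condition on any $K$ in the event of Definition 2. Say that $v$ is *correct* if $\phi(v)=\mathbf 1[u\in\mathcal T_v]$. Since $u\in K$, vertices that are not live are correct.

Process the vertices $v\in S\cap\mathcal T$ from the top down, requiring that $v$ and its children be correct. The vertex $v$ is already correct if it is the root or its parent is in $S$. Otherwise its parent is in $K$, and it is correct with probability at least $1/2$.

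Suppose that $v$ is correct. If $\phi(v)=0$, all its children are correct. If $\phi(v)=1$, they are all correct with probability at least $1/\Delta$, because the child whose subtree contains $u$ is live.

So one sample serves the pair $(S,u)$ with probability at least $q(2\Delta)^{-c}$. There are at most $m^{c+1}$ pairs, and $r$ independent samples miss a given pair with probability less than $m^{-(c+1)}$. Hence some choice of $r$ samples serves every pair. Replace any sample that serves no pair by a copy of one that does. ∎

**Parameters.** Put $\Lambda=\sqrt{\ln m\ln r}$. If $\ln r\ge(\ln m)/100$, then $k\le1$, and ordinary summation on the spanning tree suffices. Assume otherwise. Since $r\ge\max\{2,\ln m\}$, we then have $\ln m\ge69$ and $\Lambda\ge10\ln r$. Set
$$d=\Big\lceil\sqrt{\ln m/\ln r}\,\Big\rceil,\qquad\theta=\Big(\frac m{128\ln m}\Big)^{1/d}.$$
Then $\Lambda/4\le\ln\theta\le\Lambda$, so $\theta\ge2r$. Also $r^{d-1}\le e^\Lambda$.

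**The scheme.** Index trees by words $\alpha$ of length at most $d$ over $\{1,\dots,r\}$. The tree $K_\emptyset$ is the spanning tree. For $|\alpha|<d$, apply Lemma 5 to $K_\alpha$ to obtain trees $K_{\alpha j}$ and weights $a_{\alpha j}$.

In each block, the learners are partitioned into groups $Q_\alpha\subseteq K_\alpha$, chosen below. Let $x_v$ be the sum of the subgradients of learner $v$ in the block. Process the words in order of decreasing length, running words of equal length in parallel. In stage $\alpha$, each $v\in K_\alpha$ forms
$$\mathbf 1[v\in Q_\alpha]\,x_v+\sum_{j=1}^ra_{\alpha j}(v)\,Y_{\alpha j},$$
where the sum is omitted if $|\alpha|=d$. These values are added up the tree $K_\alpha$, and their total $Y_\alpha$ is sent back down it.

A learner with $a_{\alpha j}(v)\ne0$ belongs to $K_{\alpha j}$, so it knows $Y_{\alpha j}$. The weights have total 1, so
$$Y_\alpha=\sum_{v\in Q_\alpha}x_v+\sum_jY_{\alpha j}.$$
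Hence $Y_\emptyset$ is the required sum. The scheme takes $B=2h(d+1)$ rounds, and each link carries at most $4r^d\le m/k$ vectors.

**Its crowds.** Fix $S$ with $|S|\le c$, and a learner $u\in Q_\alpha\setminus S$ with $|\alpha|<d$. Take $j$ from Lemma 5, and any $i\in Q_{\alpha j}$. We compare the coefficients of $x_u$ and $x_i$ in the vectors that $S$ receives.

- In stage $\alpha j$, the coalition receives nothing.
- In stage $\alpha$, the coefficients agree on upward messages by (3), and both equal 1 on downward messages.
- In stages indexed by proper prefixes of $\alpha$, both enter only through $Y_\alpha$.
- In all other stages, neither appears.

By Lemma 1, every slot of $u$ in this block has exposure at most $1/(1+\min_j|Q_{\alpha j}|)$.

**The groups.** Let each learner independently pick at most one nonempty word, picking $\alpha$ with probability $\theta^{-|\alpha|}$. This is possible because $\theta\ge2r$. The learner joins $Q_\alpha$ if it picked $\alpha$ and lies in $K_\alpha$. In every other case it joins $Q_\emptyset$.

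For $|\alpha|=\ell\ge1$, the size of $Q_\alpha$ is binomial with mean at least $m/(8\theta^\ell)\ge16\ln m$. There are at most $2r^d\le m$ words. By the Chernoff bound, with probability at least $1-1/m$, every such group has at least $m/(16\theta^\ell)$ members.

A learner joins a word of length $\ell$ with probability at most $(r/\theta)^\ell$. Its expected exposure is therefore at most
$$\frac1m+\sum_{\ell=0}^{d-1}\Big(\frac r\theta\Big)^{\ell}\frac{16\theta^{\ell+1}}m+\Big(\frac r\theta\Big)^d\le\frac{1+32\theta r^{d-1}+128r^d\ln m}m\le\frac{e^{3\Lambda}}m.$$

Choose the groups independently in each of the $T/B\ge m$ blocks. By the Chernoff bound, a learner's average exposure exceeds $2e^{3\Lambda}/m$ with probability at most $\exp(-e^{3\Lambda}/3)<1/m$. So some fixed schedule gives every learner average exposure at most $2e^{3\Lambda}/m\le1/k$. This proves Theorem 2. ∎

**Lemma 6.** Let $c\le m/2$.

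(a) A $(c+1)$-connected graph of maximum degree $\Delta$ is $(\Delta,h,\frac1{32}(4h)^{-c})$-evasive against $c$, where $h=(c\Delta+1)(2D+1)$.

(b) The clique is $(2,\lceil\log_2m\rceil,\frac1{32}4^{-c})$-evasive against $c$.

(c) The square grid of side at least 3 is $(4,O(\sqrt m),\frac1{72})$-evasive against 1.

*Proof.* (a) Deleting $S$ from a breadth-first spanning tree leaves at most $c\Delta+1$ subtrees, each of diameter at most $2D$. Since $G-S$ is connected, its diameter is at most $h$.

Choose a uniform root $o$, and delete every other vertex independently with probability $1/(2h)$. Let $K$ be a breadth-first tree from $o$ in what remains, cut off at depth $h$.

With probability at least $\frac12(2h)^{-c}$, the root is outside $S$ and all of $S$ is deleted. Given this, fixed shortest paths in $G-S$ from $o$ to $U$ all survive with probability at least $(1-\frac1{2h})^{(c+1)h}\ge2^{-(c+1)}$.

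Given all these events, each vertex outside $S$ lies in $K$ with probability at least $1/2$. So the conditional mean of $|K|$ is at least $m/4$, and $|K|\ge m/8$ with conditional probability at least $1/8$. Multiplying the probabilities proves (a).

(b) The same sampling works with $h=1$. Arrange the sampled vertices in a balanced binary tree, and do the same for the spanning tree.

(c) Choose a uniform coset of $(3\mathbb Z)^2$, and delete each of its grid points with probability $1/2$. The rows and columns that miss the coset form a connected set of diameter $O(\sqrt m)$, and every other surviving point is adjacent to it. Let $K$ be a breadth-first tree of the survivors, of which there are at least $m/2$. A given vertex is deleted and two others survive with probability at least $\frac19\cdot\frac18$. ∎

Under the hypotheses of Corollary 1, part (a) gives $h=m^{o(1)}$ and $r=m^{o(1)}$. The corollary follows from Theorems 1 and 2. ∎

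### C.2 Proof of Theorem 5

By continuity, we may assume that the entries of $P$ are rational, with the same support and common denominator $N$. For a walk $\rho=(v_\ell,\dots,v_0)$, let $P(\rho)=\prod_{s=1}^{\ell}P(v_s,v_{s-1})$.

**The scheme.** Take a large integer $M$, and let $B\ge M+m$ be a multiple of $MN^M$. For each walk $\rho$ starting at $u$, of length between 1 and $M$, learner $u$ labels exactly $BP(\rho)/M$ of its slots in each block with $\rho$. This uses all $B$ slots.

Let $y_\rho$ be the sum of the subgradients whose label ends with $\rho$. It equals the sum over the slots labeled exactly $\rho$, plus $\sum_vy_{v\rho}$, where $v\rho$ extends $\rho$ backward by one step.

For $\ell=M,\dots,1$ in turn, the first vertex of each walk $\rho$ of length $\ell$ computes $y_\rho$ and sends it to the second vertex. Each learner $v$ then knows $y_{(v)}$. These $m$ vectors are flooded through the network and added.

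**Its crowds.** Fix $S$, and consider a slot not owned by $S$ whose label visits $S$. Its *key* is the suffix of its label that starts one step before the first visit to $S$. Every suffix whose second vertex is in $S$ is a suffix of the key. So the key determines the slot's coefficient in everything that $S$ receives.

By Lemma 1, we may take the slots of one block with a common key as a crowd, and all remaining slots as singletons.

Let $P_S$ be the restriction of $P$ to $V\setminus S$. In the crowd whose key $\rho$ starts at $w$ and has length $\ell$, learner $u\notin S$ owns exactly
$$\frac BM\,P(\rho)\sum_{s=0}^{M-\ell}P_S^s(u,w)$$
slots. As $M-\ell\to\infty$, the sum tends to
$$\Pr\nolimits_u[w\text{ before }S]\cdot\sum_{s\ge0}P_S^s(w,w).$$
The second factor is finite and does not depend on $u$. Hence the limiting share of every owner is at most $1/\mathrm{hit}_c(P)$.

Choose $\varepsilon>0$ with $1/\mathrm{hit}_c(P)+2\varepsilon\le1/k$. There are finitely many triples $(S,u,w)$, so some $M_0$ makes all these shares at most $1/\mathrm{hit}_c(P)+\varepsilon$ whenever $\ell\le M-M_0$.

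This bounds the exposure of every slot whose label visits all vertices and has length at most $M-M_0$. By irreducibility, for large $M$ these are all but an $\varepsilon$ fraction of each learner's slots. ∎

### C.3 Proof of Theorem 4, Part 1

An *arborescence* is a spanning tree directed away from its root. Below, $H$ is a digraph whose arcs are orientations of edges of $G$.

**Lemma 7.** Suppose that for each $u\in V$ there is a random arborescence $\mathcal A_u\subseteq H$ rooted at $u$, and that $\sum_u\Pr[e\in\mathcal A_u]>k$ for every arc $e$ of $H$. Then some irreducible chain $P$ has $\mathrm{hit}_1(P)>k$.

*Proof.* Let $N_e$ be the number of roots $u$ with $e\in\mathcal A_u$. After mixing in a little of the uniform distribution, the tuple $(\mathcal A_u)_u$ has full support and still satisfies $\mathbb EN_e>k$.

Among all distributions on such tuples with these expectations, take the one of maximum entropy. It has full support, because some feasible distribution does. By Lagrange multipliers, it is proportional to $\prod_e\gamma_e^{N_e}$ for some positive weights $\gamma_e$. So we may assume that each $\mathcal A_u$ is drawn with probability proportional to the product of its arc weights.

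Define a chain that moves against the arcs of $H$ by $Q(v,w)=\gamma_{(w,v)}/\sum_{w'}\gamma_{(w',v)}$. It is irreducible, because $H$ has an arborescence at every root. Let $\pi$ be its stationary distribution, and let $P(w,v)=\pi(v)Q(v,w)/\pi(w)$ be its time reversal. The support of $P$ is $H$.

Fix $u\ne v$. Wilson's theorem [22] states that the path from $v$ back to the root of $\mathcal A_u$ has the law of the loop-erased $Q$-walk from $v$ stopped at $u$. Its first step is the step that follows the walk's last visit to $v$. Therefore, as a function of $w$,
$$\Pr[(w,v)\in\mathcal A_u]\ \propto\ Q(v,w)\Pr\nolimits_w^Q[u\text{ before }v].$$

On the other hand, reversing paths shows that the $P$-chain started at $u$ first enters $v$ from $w$ with probability
$$\frac{\pi(v)}{\pi(u)}\,Q(v,w)\sum_{s\ge0}Q_{\{v\}}^s(w,u)\ \propto\ Q(v,w)\Pr\nolimits_w^Q[u\text{ before }v].$$
Both are probability distributions on $w$, so they coincide.

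A chain that first enters $v$ from $w$ visits $w$ before $v$. Summing over $u$ gives $\mathrm{hit}_1(P)\ge\min_e\mathbb EN_e>k$. ∎

We use two classical facts.

- **Win's theorem [24].** Let $d\ge3$ be an integer. If a connected graph $J$ satisfies $\omega(J-X)\le(d-2)|X|+2$ for all vertex sets $X$, then it has a spanning tree of maximum degree at most $d$.
- **Bipolar orders [25].** For every edge $ss'$ of a 2-connected graph, the vertices can be ordered from $s$ to $s'$ so that every other vertex has an earlier and a later neighbor.

**Lemma 8.** Every connected graph has a digraph $H$ and random arborescences $\mathcal A_u\subseteq H$ with $\sum_u\Pr[e\in\mathcal A_u]\ge\Gamma(G)/88$ for every arc $e$ of $H$.

*Proof.* Write $\sigma=\sigma(G)\ge1$ and $\beta=\beta(G)$.

**Step 1: reduction to biconnected components.** Let $J$ be a maximal 2-connected subgraph or a bridge. Each learner has a unique nearest vertex in $J$, called its *gate*. Let $\mu(v)$ count the learners with gate $v$. The learners with other gates form a component of $G-v$, so $m-\mu(v)\ge\beta$.

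If we choose in every $J$ an arborescence rooted at the gate of $u$, their union is an arborescence of $G$ rooted at $u$. So we may treat each $J$ separately, counting a root $a\in J$ with weight $\mu(a)$.

**Step 2: the digraph.** Every simple path between two vertices of $J$ stays in $J$. Hence $\omega(J-X)\le\omega(G-X)\le\sigma|X|$ for nonempty $X\subseteq J$. For any vertex $s$, the graph $J-s$ is connected and satisfies the same bound with $2\sigma$. By Win's theorem, $J$ and $J-s$ have spanning trees of maximum degree at most $\sigma+3$ and $2\sigma+3$ respectively.

Choose a vertex $s$, a spanning tree $\mathcal T$ of $J$, and a spanning tree $\mathcal T'$ of $J-s$ as follows.

- *Heavy case.* If some vertex has weight at least $m/2$, call it $s$. Let $\mathcal T'$ be the low-degree tree of $J-s$, and let $\mathcal T$ be $\mathcal T'$ together with one edge at $s$.
- *Light case.* Otherwise let $\mathcal T$ be the low-degree tree of $J$, let $s$ be a weighted centroid of $\mathcal T$, and let $\mathcal T'$ be the low-degree tree of $J-s$.

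In both cases, every component of $\mathcal T-s$ has weight at most $m/2$.

Take a neighbor $s'$ of $s$ in $\mathcal T$, and a bipolar order from $s$ to $s'$, which is trivial if $J$ is a bridge. Let $H$ contain both orientations of every edge of $\mathcal T\cup\mathcal T'$. For each $v\ne s,s'$, also include one arc from an earlier neighbor and one from a later neighbor. All in-degrees within $J$ are at most $3\sigma+8\le11\sigma$.

**Step 3: the arborescences.** Define a random arborescence $\mathcal A$ rooted at $s$ by a fair choice between two rules.

- Every $v\ne s$ picks a uniform incoming arc from an earlier vertex.
- The vertex $s'$ picks the arc $(s,s')$, and every $v\ne s,s'$ picks a uniform incoming arc from a later vertex.

Each arc whose head is not $s$ appears with probability at least $1/(22\sigma)$.

For the root $s$, use $\mathcal A$. For a root $a\ne s$, make a fair choice between two options.

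- Direct the $\mathcal T$-path from $a$ to $s$ away from $a$, and let every vertex off this path keep its incoming arc from $\mathcal A$.
- Direct $\mathcal T'$ away from $a$, and add a uniform arc of $H$ into $s$.

The first option is an arborescence because following parents from any vertex reaches the path, and then $a$.

**Step 4: counting.** Consider an arc with head $v\ne s$. The roots outside the component of $v$ in $\mathcal T-s$ have total weight at least $m/2$, and each uses the arc with probability at least $1/(44\sigma)$. Its total is at least $m/(88\sigma)$.

In the heavy case there is only one arc into $s$, and its total is at least $(m-\mu(s))/2\ge\beta/2$. In the light case, each arc into $s$ has total at least $(m/2)/(22\sigma)$. ∎

Lemmas 7 and 8 give a chain with $\mathrm{hit}_1(P)>\Gamma(G)/100$. Theorem 5 now proves Part 1. ∎

### C.4 Proof of Theorem 4, Part 2

Fix a nonempty set $X\subsetneq V$. Call a slot not owned by $X$ *heard* if some message received by a member of $X$ depends on it.

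Each learner outside $X$ has at most $R$ unheard slots. To see this, give all of its unheard slots the loss $w$, or give all of them the loss $-w$, and set every other loss to 0. A learner in $X$ plays identically on these two inputs. Its average regret over them equals the number of those slots.

For a heard slot $x$, let $e(x)$ be an earliest message into $X$ that depends on it, and let $v(x)$ be its receiver. Tracing Lemma 2(a) back to the owner gives a walk that avoids $X$. So the sender of $e(x)$ lies in the owner's component of $G-X$.

**The bound by $\beta$.** Take $X=\{v\}$, a component of $G-v$ with $\beta$ vertices, and a learner $u$ in it. By Lemma 2(b), all slots in the crowd of a heard slot of $u$ have the same earliest messages into $v$. They are therefore owned within that component. By (1),
$$\frac Tk\ge\frac{(T-R)^2}{\beta T}.$$

**The bound by $m/\sigma$.** Take $X$ attaining $\sigma(G)$, put $\omega=\omega(G-X)$, and choose one representative learner in each component. Group the heard slots $x$ of the representatives by the pair consisting of $v(x)$ and the crowd of $x$ for $\{v(x)\}$.

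If $x$ and $y$ lie in one group, Lemma 2(b) shows that $e(x)$ and $e(y)$ each depend on both slots. So they occur in the same round, and $e(x)$ is also an earliest message into $X$ for $y$. Hence $x$ and $y$ come from the same component, and have the same owner.

The groups contain at least $\omega(T-R)$ slots in total, and the sizes of their crowds add up to at most $|X|mT$. Applying (1) to each group, and then Cauchy–Schwarz, gives
$$\frac{\omega T}k\ge\frac{\omega^2(T-R)^2}{|X|\,mT}.$$
The two displayed inequalities give $k\le\Gamma(G)(1-R/T)^{-2}$. ∎
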